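\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{shorttheorem}{Theorem 1 (short form)}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sh}{sh}

\title{A Sharp No Free Lunch Theorem for Human-AI Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Garg, and Kleinberg showed that a deterministic rule for combining calibrated predictions into a binary classification must either essentially defer to one agent or sometimes be less accurate than every agent. We determine the size of this failure. A rule that ever depends on a second agent while no agent is certain has a worst-case error at least $3/2$ times that of the \emph{least accurate} agent. For rules that depend on $d$ agents, the optimal factor is exactly $2-1/(\lfloor d/2\rfloor+1)$, and for odd $d$ only majority vote attains it. The original theorem is the case $d=1$ of this uniqueness statement. We also show that a deterministic rule treating two or more agents symmetrically trails all of them by at least 25 percentage points in the worst case. Finally, for general losses and any finite number of labels, we characterize the randomized rules that never do worse than the worst agent. Under a non-redundancy condition on the actions, the deterministic impossibility holds exactly when the superprediction set of the loss is not convex.
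\end{abstract}

\section{Introduction}

A radiologist reads a scan next to a model's risk score. A content moderator reviews a post that a classifier has already rated. In each case two predictions must become one decision, and the aim is \emph{complementarity}: the pair should make fewer mistakes than either member. An organization may accept that its way of combining predictions will occasionally backfire, provided that the damage is small. This paper asks how small the damage can be made.

Our starting point is the No Free Lunch theorem of \citet{peng}. In their model, $n$ agents report calibrated probabilities $p_1,\dots,p_n$ that a binary label equals $1$, and a strategy $\CC:[0,1]^n\to\{0,1\}$ chooses a label. They call $\CC$ \textbf{reliable} if its error rate never exceeds that of the least accurate agent. They prove that a reliable strategy follows one fixed agent, with a fixed tie-breaking rule, throughout $(0,1)^n$, that is, whenever no agent is certain.

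That theorem gives no uniform bound on the size of the failure. It is consistent with the hope that a little collaboration costs only a little. For instance, a rule that lets a human overrule an algorithm on a tiny set of reports might always stay within $1.01$ times the worse party's error rate. We show that no such rule exists. Call $\CC$ \textbf{$c$-reliable} if its error rate is always at most $c$ times that of the least accurate agent. Say that $\CC$ \textbf{listens to} an agent if, somewhere in $(0,1)^n$, changing that agent's report alone changes the output.

\begin{shorttheorem}
The smallest $c$ for which a deterministic strategy that listens to $d\ge1$ agents can be $c$-reliable is
\[
2-\frac{1}{\lfloor d/2\rfloor+1}.
\]
When $d$ is odd, only majority vote attains this value.
\end{shorttheorem}

The optimal factors for $d=1,2,3,4,5,\dots$ are thus $1,\frac32,\frac32,\frac53,\frac53,\dots$. Consulting a second agent at even one profile of reports raises the factor to at least $\frac32$. Theorem~\ref{thm:additive} gives a companion bound on differences in accuracy.

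We then take up two questions that \citet{peng} leave open, concerning other losses and more than two labels. Theorem~\ref{thm:general} shows that a strategy, randomized or not, is reliable exactly when it is at least as good, \emph{on every label that no agent has ruled out}, as following an agent drawn from a fixed distribution. Theorem~\ref{thm:dichotomy} uses this to identify the losses for which the deterministic impossibility holds.

The proofs (Section~\ref{sec:proofs}) share one tool. Where Peng et al.\ construct a bad setting for a given strategy, we use linear programming duality to describe the strategies that have no bad setting. The loss of such a strategy can be charged to the agents, with each charge depending only on the label and on that agent's own report. In binary classification the charges behave like fractional votes: the agents hold $c$ votes in total, and a label needs one full vote to be chosen. Theorem~\ref{thm:main} follows by counting these votes.

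\section{A Sharp No Free Lunch Theorem}\label{sec:results}

\subsection{Binary Classification}

We use the model of \citet{peng}. A \textbf{setting} $S$ consists of a random pair $(X,Y)\in\XX\times\{0,1\}$ and predictors $P_1,\dots,P_n:\XX\to[0,1]$. Each predictor is \textbf{calibrated}: $\Pr[Y=1\mid P_i(X)]=P_i(X)$. The error rates of agent $i$ and of a \textbf{deterministic strategy} $\CC:[0,1]^n\to\{0,1\}$ are
\[
R_i(S)=\EE\min\{P_i(X),1-P_i(X)\},\qquad
R_\CC(S)=\Pr[\CC(P_1(X),\dots,P_n(X))\ne Y].
\]
We take $\XX$ to be an arbitrary finite set, which only strengthens the impossibility results. The positive guarantees hold for infinite $\XX$ by the same proofs, provided the functions involved are measurable. A tuple of reports $\pp=(p_1,\dots,p_n)$ is a \textbf{profile}.

\begin{definition}
For $c\ge1$, a strategy $\CC$ is \textbf{$c$-reliable} if $R_\CC(S)\le c\max_iR_i(S)$ for every setting $S$. It is \textbf{reliable} if it is $1$-reliable.
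\end{definition}

\begin{definition}
A strategy \textbf{listens to agent $j$ within} $I\subseteq(0,1)$ if it takes different values at two profiles in $I^n$ that differ only in coordinate $j$. When $I=(0,1)$, we say that it \textbf{listens to} $j$.
\end{definition}

\begin{definition}
Let $J\subseteq[n]$ have odd size. A strategy is a \textbf{majority vote} of $J$ if, throughout $(0,1)^n$, it returns the majority of the following ballots. Agent $j\in J$ votes $1$ if $p_j>\frac12$, votes $0$ if $p_j<\frac12$, and casts a fixed ballot $\alpha_j\in\{0,1\}$ if $p_j=\frac12$.
\end{definition}

A majority vote of one agent is precisely what Peng et al.\ call a \textbf{non-collaborative} strategy. For integers $r\ge0$, put
\[
c_r=2-\frac1{r+1}=\frac{2r+1}{r+1}.
\]

\begin{theorem}\label{thm:main}
Let $\CC$ be a deterministic $c$-reliable strategy, and let $r\ge0$ be an integer.
\begin{enumerate}
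\item[(i)] $\CC$ listens to at least one agent. If it listens to at least $2r$ agents, then $c\ge c_r$.
\item[(ii)] If $\CC$ listens to at least $2r+1$ agents and $c=c_r$, then $\CC$ is a majority vote of exactly $2r+1$ agents.
\end{enumerate}
Conversely, for each $1\le d\le n$, some deterministic $c_{\lfloor d/2\rfloor}$-reliable strategy listens to exactly $d$ agents.
\end{theorem}

Taking $c=1$ and $r=0$ recovers the theorem of \citet{peng}. Taking $r=1$ shows that, for every $c<\frac32$, a deterministic $c$-reliable strategy is a function of one agent's report throughout $(0,1)^n$. The constant $\frac32$ is best possible for every $n\ge2$.

A large ratio might arise only when all error rates are tiny, so we also consider the \textbf{shortfall}
\[
\sh(\CC)=\sup_S\Big(R_\CC(S)-\max_iR_i(S)\Big).
\]
Call $\CC$ \textbf{symmetric} if permuting the reports never changes its output.

\begin{theorem}\label{thm:additive}
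Let $\CC$ be a deterministic strategy.
\begin{enumerate}
\item[(i)] If $0<\delta<\frac12$ and $\CC$ listens to at least $2r$ agents within $[\delta,1-\delta]$, then
\[
\sh(\CC)\ge\frac{r}{2(r+1)}\cdot\frac{\delta}{1-\delta}.
\]
\item[(ii)] If $\CC$ is symmetric and $r=\lfloor n/2\rfloor$, then $\sh(\CC)\ge\frac{r}{2(r+1)}$. For odd $n$, majority vote attains equality.
\end{enumerate}
\end{theorem}

The bound in (ii) is $\frac14$ for two agents and tends to $\frac12$ as $n$ grows.

\subsection{General Losses}

Now let $\YY$ be a set of $m\ge2$ labels, and let $\Delta$ be the set of distributions on $\YY$. Predictors take values in $\Delta$, and calibration means that the law of $Y$ given $P_i(X)$ is $P_i(X)$. A prediction is \textbf{interior} if it has full support, and a profile is interior if all of its predictions are. A pair $(\pp,y)\in\Delta^n\times\YY$ is \textbf{possible} if $p_i(y)>0$ for all $i$.

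A \textbf{loss} is a continuous map $\ell:A\to[0,\infty]^\YY$ on a compact metric space $A$ of actions. We write $\ell(a,y)$ for its coordinates and set $0\cdot\infty=0$. We assume that distinct actions have distinct loss vectors and that at least one loss vector is finite. A \textbf{lottery} $\sigma$ is a distribution on $A$, and $\ell(\sigma)$ is its expected loss vector. Let
\[
L(p)=\min_{a\in A}\ip{\ell(a)}{p}<\infty .
\]
An action or lottery is \textbf{optimal} at $p$ if its expected loss under $p$ is $L(p)$. An \textbf{optimal response} assigns to each $p\in\Delta$ a lottery that is optimal at $p$.

A strategy now maps profiles to lotteries, and it is deterministic if it maps them to actions. The \textbf{risks} are
\[
R_i(S)=\EE\,L(P_i(X)),\qquad R_\CC(S)=\EE\,\ell\big(\CC(P_1(X),\dots,P_n(X)),Y\big),
\]
and reliability is defined as before. Subtracting $\min_a\ell(a,y)$ from each $\ell(\cdot,y)$ shifts all risks equally and so does not affect reliability. We therefore assume $\min_a\ell(a,y)=0$ for every $y$, as is already true of 0-1 loss.

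\begin{theorem}\label{thm:general}
For any loss, a strategy $\CC$ is reliable if and only if there are weights $\lambda_1,\dots,\lambda_n\ge0$ summing to $1$ and optimal responses $\sigma_1,\dots,\sigma_n$ such that
\begin{equation}\label{eq:dominate}
\ell(\CC(\pp),y)\le\sum_{i=1}^n\lambda_i\,\ell(\sigma_i(p_i),y)\qquad\text{for every possible pair }(\pp,y).
\end{equation}
\end{theorem}

The right side is the loss of a \textbf{random dictatorship}, which follows agent $i$ with a probability $\lambda_i$ that does not depend on the reports. Whether a deterministic strategy can dominate a nontrivial random dictatorship depends on the \textbf{superprediction set}
\[
K=\{x\in\RR^\YY: x\ge\ell(a)\text{ coordinatewise for some }a\in A\}.
\]
Let $A^\circ$ be the set of actions that are the unique optimal action at some interior prediction. Call the loss \textbf{non-redundant} if $A^\circ$ is dense in $A$. Examples include 0-1 loss, squared loss, and logarithmic loss, with any number of labels.

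\begin{theorem}\label{thm:dichotomy}
Suppose that $n\ge2$, $|A|\ge2$, and the loss is non-redundant.
\begin{enumerate}
\item[(i)] If $K$ is not convex, then every reliable deterministic strategy is non-collaborative: for some agent $k$, its action at every interior profile is determined by $p_k$ and is optimal at $p_k$. This case applies whenever $A$ is finite.
\item[(ii)] If $K$ is convex, then some reliable deterministic strategy has strictly lower risk than every agent in a setting where all predictions are interior.
\end{enumerate}
\end{theorem}

\section{Implications for Human-AI Collaboration}

We first compare these results with known guarantees for combining predictions, and then apply them to some natural designs for human-AI teams.

\subsection{Collaborations with Guarantees}

\paragraph{Leveraging Votes: Ensembles.}
If a majority of $2r+1$ classifiers is wrong, then at least $r+1$ of them are wrong. Majority vote is therefore $c_r$-reliable. This count is classical, and \citet{kuncheva} describe the extreme patterns of dependence for majority vote. What Theorem~\ref{thm:main} adds is a matching lower bound for all deterministic rules, together with uniqueness. Access to exact calibrated probabilities does not improve on counting ballots.

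\paragraph{Leveraging Convexity: Forecast Pooling.}
\citet{peng} observe that averaging is reliable under squared loss. \citet{neyman} develop quasi-arithmetic pooling, which for a broad class of proper scoring rules does at least as well as the experts' weighted average score under every outcome. The sufficiency of \eqref{eq:dominate} is this standard reasoning. The superprediction set, and the role of its convexity, are likewise familiar from prediction with expert advice \citep{kalnishkan}. Our contribution is necessity: every reliable strategy works by such an outcome-by-outcome comparison.

\paragraph{Leveraging Knowledge: Robust Aggregation.}
\citet{oliveira} study a decision maker who knows each information source but not how the sources are correlated. With two states and two actions, following the best source is max-min optimal. It is uniquely so when the sources have full support and the best one is unique. \citet{arieli} establish the optimality of a random dictator in a related model with symmetric sources. \citet{guo} show that knowing the joint distribution of calibrated reports, even without outcomes, lets one match and sometimes beat the best agent. These works are closest to ours in technique: de Oliveira et al.\ use transport duality and decompositions of payoff polyhedra, and Guo et al.\ dualize calibration constraints, as we do. Their rules may be tailored to known features of the setting, whereas ours must serve in all settings at once. In a different direction, \citet{nalisnick} ask whether a team inherits the calibration of its members.

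\subsection{Human-AI Collaboration}

\paragraph{Overriding with High Confidence.}
Peng et al.\ point out that an agent who is certain can safely overrule the others, and that near-certainty does not suffice. Our results measure the difference. Fix $0<\delta<\frac12$, and let $\CC$ follow agent 1 except that it outputs $0$ when $p_2\le\delta$. Consider four inputs, with probabilities proportional to the weights below.
\begin{center}
\begin{tabular}{ccccl}
\toprule
weight & $P_1$ & $P_2$ & $Y$ & who is wrong\\
\midrule
$1$ & $1$ & $\delta$ & $1$ & agent 2 and $\CC$\\
$(1-\delta)/\delta$ & $0$ & $\delta$ & $0$ & nobody\\
$1$ & $1/3$ & $1$ & $1$ & agent 1 and $\CC$\\
$2$ & $1/3$ & $0$ & $0$ & nobody\\
\bottomrule
\end{tabular}
\end{center}
Both agents are calibrated, and $\CC$ errs twice as often as either, however small $\delta$ is. By Theorem~\ref{thm:main}, no deterministic redesign that still listens to both agents brings the factor below $\frac32$.

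The additive cost is small, however. An override creates a new error only when $P_2\le\delta$ and $Y=1$, so $\sh(\CC)\le\delta$. Thus the linear dependence on $\delta$ in Theorem~\ref{thm:additive}(i) cannot be improved.

\paragraph{Randomizing.}
Under 0-1 loss with $m$ labels, every lottery satisfies $\sum_y\ell(\sigma,y)=m-1$. At an interior profile, \eqref{eq:dominate} must then be an equality for every label. So every reliable randomized strategy is a random dictatorship on interior profiles, and it cannot achieve complementarity in a setting with only interior predictions.

\paragraph{Abstaining.}
Add to binary classification a third action that costs $\gamma\in(0,\frac12)$ on either label. By Theorem~\ref{thm:dichotomy}, reliable deterministic strategies are still non-collaborative. Randomization now helps. Follow one of two agents chosen by a fair coin, but abstain whenever they favor opposite labels. This rule satisfies \eqref{eq:dominate}, with strict inequality at each such conflict.

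\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

The tools in this subsection apply to any loss. Write $\mathbf{1}_y\in\Delta$ for the point mass on $y$. Our normalization says that $L(\mathbf{1}_y)=0$.

\paragraph{Settings as Distributions.}
All risks depend only on the joint law $\mu$ of the profile and the label. Calibration is the linear condition
\begin{equation}\label{eq:cal}
\sum_{(\pp,y):\,p_i=q}\mu(\pp,y)\big(\mathbf{1}_y(y')-q(y')\big)=0
\qquad\text{for all }i\in[n],\ q\in\Delta,\ y'\in\YY .
\end{equation}
It forces $\mu$ to be supported on possible pairs. Conversely, any finitely supported distribution satisfying \eqref{eq:cal} defines a setting, with the profile itself as the input. We identify settings with such distributions. In particular, a mixture of settings is a setting, as noted by \citet{peng}.

\begin{lemma}\label{lem:realize}
Every possible pair $(\pp,y)$ has positive probability in some setting. If $\pp$ is interior, the setting can be chosen to have only interior predictions.
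\end{lemma}

\begin{proof}
Let $Y$ be uniform. Given $Y$, draw independent bits $Z_i$ with $\Pr[Z_i=1\mid Y]=p_i(Y)/2$. Let agent $i$ report the law of $Y$ given $Z_i$, which is a calibrated prediction. The report is $p_i$ when $Z_i=1$. When $Z_i=0$ it is proportional to $1-p_i(\cdot)/2$, and hence interior. The pair $(\pp,y)$ has probability at least $\frac1m\prod_i(p_i(y)/2)>0$.
\end{proof}

\paragraph{Charging the Loss to the Agents.}
The next proposition turns a guarantee over all settings into inequalities at individual profiles.

\begin{proposition}\label{prop:dual}
Let $c\ge1$ and $\epsilon\ge0$, and suppose that $R_\CC(S)\le c\max_iR_i(S)+\epsilon$ for every setting $S$. Then there exist
\begin{itemize}
\item weights $w_i\ge0$ with $\sum_iw_i=c$,
\item vectors $e_i\in[0,\infty)^\YY$ with $\sum_ie_i(y)=\epsilon$ for every $y$, and
\item finite charges $t_i(p,y)\ge0$, defined for $p\in\Delta$ and $p(y)>0$,
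\end{itemize}
such that
\begin{align}
\sum_{y:\,p(y)>0}p(y)\,t_i(p,y)&=w_iL(p)+\ip{e_i}{p}&&\text{for all $i$ and $p$},\label{eq:budget}\\
\ell(\CC(\pp),y)&\le\sum_it_i(p_i,y)&&\text{for all possible $(\pp,y)$}.\label{eq:cover}
\end{align}
\end{proposition}

\begin{proof}
The agents' risks are finite, so the hypothesis and Lemma~\ref{lem:realize} show that $\ell(\CC(\pp),y)$ is finite at every possible pair.

First restrict all reports to a finite set $Q\subset\Delta$ that contains every $\mathbf{1}_y$. Consider the following linear program. Its variables are $z\in\RR$ and $\mu(\pp,y)\ge0$, where $(\pp,y)$ ranges over the possible pairs in $Q^n\times\YY$:
\begin{align*}
\text{maximize}\quad&\sum\mu(\pp,y)\,\ell(\CC(\pp),y)-cz\\
\text{subject to}\quad&\sum\mu(\pp,y)=1,\qquad
\sum\mu(\pp,y)L(p_i)\le z\ \text{ for all }i,\qquad\text{and \eqref{eq:cal}}.
\end{align*}
The program is feasible, since we may put all mass on $((\mathbf{1}_y,\dots,\mathbf{1}_y),y)$. Each feasible $\mu$ is a setting with $\max_iR_i\le z$, so the value is at most $\epsilon$.

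Strong duality gives multipliers $w_i\ge0$ for the inequalities and $h_i(q)\in\RR^\YY$ for \eqref{eq:cal}. The dual constraint for $z$ says that $\sum_iw_i=c$. The dual constraints for $\mu$, together with the bound on the value, give
\begin{equation}\label{eq:finite}
\ell(\CC(\pp),y)\le\epsilon+\sum_is_i(p_i,y),
\qquad\text{where}\quad
s_i(q,y)=w_iL(q)+h_i(q)(y)-\ip{h_i(q)}{q}.
\end{equation}
Note that $\sum_yq(y)s_i(q,y)=w_iL(q)$. In particular, $s_i(\mathbf{1}_y,y)=0$, and so
\[
e_i(y):=-\min\{s_i(q,y):q\in Q,\ q(y)>0\}\ge0 .
\]
Apply \eqref{eq:finite} with each agent reporting a minimizer. Since losses are nonnegative, we get $\sum_ie_i(y)\le\epsilon$. Increase $e_1(y)$ until equality holds, and put $t_i(q,y)=s_i(q,y)+e_i(y)\ge0$. Then \eqref{eq:budget} and \eqref{eq:cover} hold for reports in $Q$.

To remove the restriction to $Q$, observe that these solutions satisfy
\[
w_i\in[0,c],\qquad e_i(y)\in[0,\epsilon],\qquad t_i(p,y)\in\Big[0,\frac{cL(p)+\epsilon}{p(y)}\Big].
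\]
The intervals do not depend on $Q$, and their product over all indices is compact by Tychonoff's theorem. Each required condition defines a closed subset of this product and involves finitely many reports. Any finitely many of the conditions can therefore be met together, by taking $Q$ large enough. By compactness, all of them can.
\end{proof}

\subsection{Main Proof}

We now prove Theorem~\ref{thm:main}. Reports are again numbers $p\in[0,1]$, and $L(p)=\min\{p,1-p\}$. The plan is to read the charges as votes and to show that every agent the strategy listens to must control a substantial share of them. The following lemma does the counting. It allows unequal thresholds, which we need for Theorem~\ref{thm:additive}.

\begin{lemma}\label{lem:count}
Let $\CC$ be deterministic, let $I\subseteq(0,1)$ be nonempty, and let $\alpha,\beta>0$. Suppose that $u_i,v_i:I\to[0,\infty)$ satisfy $u_i+v_i\le b_i$ for constants $b_i$, and that for all $\pp\in I^n$,
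\[
\CC(\pp)=1\ \Longrightarrow\ \sum_iu_i(p_i)\ge\alpha,
\qquad
\CC(\pp)=0\ \Longrightarrow\ \sum_iv_i(p_i)\ge\beta .
\]
Put $B=\sum_ib_i$ and $g=\alpha+\beta-B$.
\begin{enumerate}
\item[(a)] If $\CC$ listens to $j$ within $I$, there are $p_j^+,p_j^-\in I$ with $u_j(p_j^+)\ge g$ and $v_j(p_j^-)\ge g$.
\item[(b)] If $\CC$ listens to at least $2r$ agents within $I$, then $B\ge\min\{\alpha,\beta\}+rg$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fix reports $p_i$ of the other agents such that $\CC$ outputs $1$ when $j$ reports some $p_j^+$ and outputs $0$ when $j$ reports some $p_j^-$. Adding the two threshold inequalities gives
\[
\alpha+\beta\le u_j(p_j^+)+v_j(p_j^-)+\sum_{i\ne j}\big(u_i(p_i)+v_i(p_i)\big)
\le u_j(p_j^+)+v_j(p_j^-)+B-b_j .
\]
Each of $u_j(p_j^+)$ and $v_j(p_j^-)$ is at most $b_j$, so each is at least $g$.

For (b), choose $2r$ agents that $\CC$ listens to. Let $r$ of them report $p_j^+$, let the other $r$ report $p_j^-$, and give the remaining agents arbitrary reports in $I$. At this profile, the totals $\sum_iu_i$ and $\sum_iv_i$ are both at least $rg$. Since $\CC$ outputs some label, one of the totals is at least $\min\{\alpha,\beta\}$. Their sum is at most $B$.
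\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} A strategy that listens to nobody is constant on $(0,1)^n$, say equal to $1$. If $\Pr[Y=1]=p\in(0,\frac12)$ and every agent always reports $p$, then its error is $1-p$ and each agent's error is $p$. For small $p$ this contradicts $c$-reliability. The constant $0$ is handled symmetrically.

Now apply Proposition~\ref{prop:dual} with $\epsilon=0$, so that every $e_i$ vanishes. For $p\in(0,1)$, put $u_i(p)=t_i(p,0)$ and $v_i(p)=t_i(p,1)$. Equation \eqref{eq:budget} becomes
\begin{equation}\label{eq:binary}
(1-p)\,u_i(p)+p\,v_i(p)=w_i\min\{p,1-p\}.
\end{equation}
Both coefficients on the left are at least $\min\{p,1-p\}>0$, so $u_i+v_i\le w_i$.

At a profile in $(0,1)^n$ both labels are possible. If $\CC$ outputs $1$, then \eqref{eq:cover} with $y=0$ gives $\sum_iu_i(p_i)\ge1$. If it outputs $0$, then \eqref{eq:cover} with $y=1$ gives $\sum_iv_i(p_i)\ge1$. Lemma~\ref{lem:count} therefore applies with $\alpha=\beta=1$, $b_i=w_i$, $B=c$, and $g=2-c$. Part (b) gives $c\ge1+r(2-c)$, which is $c\ge c_r$.

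\medskip\noindent
\emph{Uniqueness.} Suppose that $c=c_r$, so that $g=1/(r+1)$ and $c=(2r+1)g$. Let $J$ be the set of agents that $\CC$ listens to, and suppose that $|J|\ge2r+1$. Lemma~\ref{lem:count}(a) gives $w_j\ge g$ for each $j\in J$. Since the weights sum to $(2r+1)g$, we have $|J|=2r+1$, $w_j=g$ for $j\in J$, and $w_i=0$ for $i\notin J$. Thus agents outside $J$ have $u_i=v_i=0$. For $j\in J$, the pair $(u_j,v_j)$ equals $(g,0)$ at $p_j^+$ and $(0,g)$ at $p_j^-$.

Fix $j\in J$ and any $p\in(0,1)$. Let $j$ report $p$, let $r$ other members $i$ of $J$ report $p_i^+$, and let the remaining $r$ report $p_i^-$. The two totals are $rg+u_j(p)$ and $rg+v_j(p)$. One of them is at least $1=(r+1)g$. Since $u_j+v_j\le g$, it follows that
\[
(u_j(p),v_j(p))\in\{(g,0),(0,g)\}.
\]
Say that $j$ votes $1$ in the first case and $0$ in the second. This ballot depends only on $j$ and $p$. By \eqref{eq:binary}, a vote for $1$ requires $p\ge\frac12$, and a vote for $0$ requires $p\le\frac12$. At every profile in $(0,1)^n$, the total for the label chosen by $\CC$ is at least $(r+1)g$, so that label receives at least $r+1$ ballots. Hence $\CC$ is a majority vote of $J$.

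\medskip\noindent
\emph{Tightness.} Take the majority of $2r+1$ ballots, each of which is an optimal classification for some agent. Each ballot is wrong with probability at most $\max_iR_i$, and the majority is wrong only if at least $r+1$ ballots are. Therefore $(r+1)R_\CC\le(2r+1)\max_iR_i$, and the rule is $c_r$-reliable.

For $d=2r+1$, give one ballot to each of $d$ agents. For $d=2r\ge2$, give one ballot to each of agents $2,\dots,d$, and give agent 1 two ballots with opposite tie-breaking rules. When $p_1=\frac12$, these two cancel and the output is the majority of the other $2r-1$ ballots, so the rule listens to agents $2,\dots,d$. When those $2r-1$ ballots split $r$ to $r-1$, moving $p_1$ across $\frac12$ changes the output. So the rule listens to agent 1 as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}

Let $\epsilon=\sh(\CC)$. A setting in which all agents are always certain shows that $\epsilon\ge0$. Apply Proposition~\ref{prop:dual} with $c=1$ and this $\epsilon$. Here $\ip{e_i}{p}=(1-p)e_i(0)+p\,e_i(1)$.

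For (i), let $I=[\delta,1-\delta]$, $u_i(p)=t_i(p,0)$, and $v_i(p)=t_i(p,1)$. For $p\in I$, divide \eqref{eq:budget} by $L(p)\ge\delta$ to get
\[
u_i(p)+v_i(p)\le w_i+\frac{1-\delta}{\delta}\big(e_i(0)+e_i(1)\big)=:b_i .
\]
Then $B=1+2\epsilon(1-\delta)/\delta$. Lemma~\ref{lem:count}(b) with $\alpha=\beta=1$ gives $B\ge1+\frac r{r+1}$, which is the stated bound.

For (ii), consider the map $p\mapsto\CC(p,\dots,p)$ on $(0,1)$. If it is constant, the settings used at the start of the proof of Theorem~\ref{thm:main} give $\epsilon=1$. Otherwise, since $(0,1)$ is connected, the map fails to be locally constant at some $q\in(0,1)$. Fix $\kappa>1$, and choose an open interval $I\subseteq(0,1)$ around $q$ on which $p/q$ and $(1-p)/(1-q)$ lie in $[1/\kappa,\kappa]$. Then $\CC$ is not constant on $I^n$, so it listens to some agent within $I$. By symmetry it listens to all $n$.

Put $u_i(p)=(1-q)\,t_i(p,0)$ and $v_i(p)=q\,t_i(p,1)$. For $p\in I$, equation \eqref{eq:budget} gives
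\[
u_i(p)+v_i(p)\le\kappa\big(w_iL(p)+\ip{e_i}{p}\big)\le\kappa^2\big(w_iL(q)+\ip{e_i}{q}\big)=:b_i .
\]
By \eqref{eq:cover}, Lemma~\ref{lem:count} applies with $\alpha=1-q$, $\beta=q$, and $B=\kappa^2(L(q)+\epsilon)$. Part (b) yields $(r+1)B\ge L(q)+r$. Letting $\kappa\to1$, we obtain
\[
(r+1)\,\epsilon\ge r\,(1-L(q))\ge r/2 .
\]
Finally, let $n=2r+1$. Majority vote with a common tie-breaking rule, applied on all of $[0,1]^n$, is symmetric and $c_r$-reliable. Since every $R_i\le\frac12$, its shortfall is at most $(c_r-1)/2=\frac{r}{2(r+1)}$. \qed

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:dichotomy}}

For a reliable strategy, we will show that each agent's charges are a multiple of the loss vector of an optimal lottery. We use the following standard fact of convex analysis, and include a proof because losses may be infinite.

\begin{lemma}\label{lem:support}
Let $p\in\Delta$ have support $T$. Suppose that $x\in\RR^T$ satisfies $\ip xq\ge L(q)$ for every distribution $q$ supported in $T$, with equality at $q=p$. Then some lottery $\sigma$ that is optimal at $p$ has $\ell(\sigma,y)=x(y)$ for all $y\in T$.
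\end{lemma}

\begin{proof}
Let $K_T=\{z\in\RR^T:z\ge\ell(a)|_T\text{ for some }a\in A\}$. This set is nonempty, upward closed, and contained in the nonnegative orthant. It is closed because $A$ is compact and $\ell$ is continuous.

Its convex hull $H$ is upward closed, and we claim that $H$ is closed. By Carath\'eodory's theorem, a sequence in $H$ converging to $z$ can be written as $\sum_{j=0}^{|T|}\theta_j^kz_j^k$, a convex combination of points $z_j^k\in K_T$. Pass to a subsequence on which each $\theta_j^k$ converges to some $\theta_j$. If $\theta_j>0$, then $z_j^k$ is bounded, so we may assume that it converges to some $z_j\in K_T$. The other terms are nonnegative. Hence $z\ge\sum_{j:\,\theta_j>0}\theta_jz_j\in H$, and so $z\in H$.

Suppose that $x\notin H$. Strict separation gives a nonzero $q\in\RR^T$ with $\ip xq<\inf_{z\in K_T}\ip zq$. Since $K_T$ is upward closed, $q\ge0$, and we scale $q$ to be a distribution. Since $K_T$ is nonnegative, the strict inequality survives replacing $q$ by $(1-\eta)q+\eta p$ for small $\eta>0$. We may thus assume that $q$ has support exactly $T$. An optimal action at $q$ then has finite losses on $T$, so the infimum is at most $L(q)$. This contradicts $\ip xq\ge L(q)$.

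Hence $x\in H$, and some lottery $\sigma$ has $\ell(\sigma)\le x$ on $T$. Now $L(p)\le\ip{\ell(\sigma)}p\le\ip xp=L(p)$. So $\sigma$ is optimal at $p$, and $\ell(\sigma)=x$ on $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that \eqref{eq:dominate} holds. Every setting is supported on possible pairs, and calibration gives $\EE\,\ell(\sigma_i(P_i(X)),Y)=R_i$. Taking expectations yields $R_\CC\le\sum_i\lambda_iR_i\le\max_iR_i$.

Conversely, let $\CC$ be reliable. Apply Proposition~\ref{prop:dual} with $c=1$ and $\epsilon=0$, and put $\lambda_i=w_i$. Fix an agent $i$ and a prediction $p$ with support $T$. If $\lambda_i=0$, then \eqref{eq:budget} forces $t_i(p,\cdot)=0$ on $T$, and we let $\sigma_i(p)$ be any optimal action.

Suppose instead that $\lambda_i>0$. For $q$ supported in $T$, let $\pp$ be the profile in which $i$ reports $p$ and everyone else reports $q$. The pair $(\pp,y)$ is possible whenever $q(y)>0$. Average \eqref{eq:cover} over $y\sim q$, and apply \eqref{eq:budget} to the other agents:
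\[
L(q)\le\ip{\ell(\CC(\pp))}q\le\sum_{y\in T}q(y)\,t_i(p,y)+(1-\lambda_i)L(q).
\]
Thus $x=t_i(p,\cdot)/\lambda_i$ satisfies $\ip xq\ge L(q)$, and \eqref{eq:budget} gives equality at $q=p$. Let $\sigma_i(p)$ be the lottery provided by Lemma~\ref{lem:support}.

In both cases $t_i(p,y)=\lambda_i\ell(\sigma_i(p),y)$ for all $y\in T$. Substituting into \eqref{eq:cover} gives \eqref{eq:dominate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
We use one elementary fact twice. Let $\theta\in(0,1)$, and let $V\subseteq\RR^\YY$ be a closed set that contains $\theta x+(1-\theta)x'$ whenever it contains $x$ and $x'$. Then $V$ is convex. Indeed, a closed set that is not convex contains two distinct points such that the open segment between them misses the set. Note also that $K$ is closed and that actions in $A^\circ$ have finite loss vectors.

\medskip\noindent
\emph{Part (i).} Let $\CC$ be reliable and deterministic, and take $\lambda_i$ and $\sigma_i$ from Theorem~\ref{thm:general}. Suppose that $\theta=\lambda_k\in(0,1)$ for some $k$. Given $a,b\in A^\circ$, let agent $k$ report an interior prediction at which only $a$ is optimal, and let all other agents report one at which only $b$ is optimal. By \eqref{eq:dominate},
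\[
\theta\ell(a)+(1-\theta)\ell(b)\in K .
\]
Since $A^\circ$ is dense and $K$ is closed, the same holds for all $a,b\in A$ with finite loss vectors. Since $K$ is upward closed, $\theta x+(1-\theta)x'\in K$ for all $x,x'\in K$. So $K$ is convex, contrary to assumption.

Hence $\lambda_k=1$ for some $k$. At an interior profile, we have $\ell(\CC(\pp))\le\ell(\sigma_k(p_k))$ coordinatewise, while
\[
\ip{\ell(\CC(\pp))}{p_k}\ge L(p_k)=\ip{\ell(\sigma_k(p_k))}{p_k}.
\]
As $p_k$ has full support, the two loss vectors are equal. So $\CC(\pp)$ is optimal at $p_k$ and is determined by $p_k$.

Now suppose that $A$ is finite, so that $A^\circ=A$. The sets of interior predictions at which the various actions are optimal form a finite closed cover of a connected space, and at least two of them are nonempty. Hence two distinct actions $a,b$ are optimal at one interior prediction. If $K$ were convex, every point of the segment from $\ell(a)$ to $\ell(b)$ would be at least some action's loss vector. By optimality it would equal that vector. This would require infinitely many actions, so $K$ is not convex.

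\medskip\noindent
\emph{Part (ii).} For any actions $a_1,\dots,a_n$, there is an action $a$ with $\ell(a)\le\frac1n\sum_i\ell(a_i)$. When all $a_i\in A^\circ$, this follows from the convexity of $K$. The general case follows by taking limits, using the density of $A^\circ$, the compactness of $A$, and the continuity of $\ell$. Choose an optimal action $f(p)$ for each $p$, and choose actions $\CC(\pp)$ such that
\begin{equation}\label{eq:pool}
\ell(\CC(\pp))\le\frac1n\sum_i\ell(f(p_i)).
\end{equation}
This strategy is reliable by Theorem~\ref{thm:general}.

We claim that \eqref{eq:pool} is strict in some coordinate $y$ at some interior profile $\pp$. Suppose not, and let $V=\ell(A)\cap\RR^\YY$. This is a closed set in which $\ell(A^\circ)$ is dense. Profiles of the form $(p,q,\dots,q)$ show that $\frac1nx+(1-\frac1n)x'\in V$ for $x,x'\in\ell(A^\circ)$, and hence for all $x,x'\in V$. So $V$ is convex. It has at least two points, because $A^\circ$ is dense in $A$ and $|A|\ge2$. The relative interior of $V$ is nonempty and open in $V$, so it contains $\ell(a)$ for some $a\in A^\circ$. Then $\ell(a)$ is the midpoint of the loss vectors of two other actions, so $a$ is never uniquely optimal. This contradiction proves the claim.

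By Lemma~\ref{lem:realize}, this pair $(\pp,y)$ has positive probability in a setting with only interior predictions. Take the uniform mixture of the $n$ settings obtained from it by cyclically relabeling the agents. In the mixture, all agents have the same risk and $(\pp,y)$ still has positive probability. Taking expectations in \eqref{eq:pool} gives $R_\CC<\frac1n\sum_iR_i=\min_iR_i$.
\end{proof}

\section{Conclusion}

In binary classification with calibrated agents, a deterministic strategy that listens to $d$ agents has a worst-case error at least $2-1/(\lfloor d/2\rfloor+1)$ times that of the least accurate agent, and voting achieves this factor. For general losses, a strategy is reliable exactly when it dominates a random dictatorship on every label that no agent has ruled out. For non-redundant losses, a deterministic strategy can do so collaboratively if and only if the superprediction set is convex.

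\paragraph{Open Problems.}
We have not determined the smallest shortfall of a symmetric strategy when $n$ is even. It would also be interesting to find sharp quantitative versions of Theorems~\ref{thm:general} and~\ref{thm:dichotomy}. These will need a different form, because the gap between $1$ and $\frac32$ disappears under 0-1 loss with $m\ge3$ labels. To see this, fix $\eta>0$ and output agent 1's most likely label $\hat y$, unless $p_2(\hat y)\le\eta L(p_2)$, in which case follow agent 2. For $m\ge3$, this rule depends on both agents at interior profiles. An override creates a new error only if agent 2 gives the true label probability at most $\eta L(p_2)$. By calibration, this has probability at most $m\eta R_2$. The rule is therefore $(1+m\eta)$-reliable.

\end{document}
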